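# The vector partition problem with local constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider partitions of $n$ vectors in $d$-space into $p$ parts that maximize a convex function of the part sums, subject to pairwise constraints along the edges of a graph. Fix $p,d$ with $m:=d(p-1)-1\geq 1$. Onn and Schulman solved the unconstrained problem with $O(n^m)$ operations. We prove that their exponent survives arbitrary constraints on graphs of bounded pathwidth. For every $\varepsilon>0$, the polytope of feasible partitions has $O(n^{m+\varepsilon})$ faces, and the problem can be solved with that many arithmetic operations and oracle queries. The exponent does not depend on the pathwidth, and $m$ cannot be lowered in the face bound. The underlying theorem bounds by $O(n^{D-1+\varepsilon})$ the number of faces of the convex hull of the path sums in a layered network of length $n$ and bounded width, in every fixed dimension $D\ge2$. For treewidth $w$ the maximum number of vertices is still polynomial, but with exponent $m(w+O(1))\log_2p$. Among minor-closed classes of graphs, the bound $n^{m+o(1)}$ holds exactly for those of bounded pathwidth, and a polynomial bound holds exactly for those of bounded treewidth. We also answer a question of Eppstein on polytopes built by Minkowski sums and convex hulls in fixed dimension.

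Mathematics Subject Classifications: 05C, 52B, 52C, 68Q, 68U, 90C

Keywords: partition, convex maximization, polytope, normal fan, pathwidth, treewidth, parametric optimization, cutting, vertex enumeration

## 1 Introduction

Let items $1,\ldots,n$ carry vectors $a_1,\ldots,a_n\in\mathbb R^d$, not necessarily distinct. A *$p$-partition* is a map $\pi$ from the items to $\{1,\ldots,p\}$, and $A^\pi$ is the $d\times p$ matrix whose $j$th column sums the vectors sent to $j$. The *partition problem* asks to maximize $c(A^\pi)$, where $c$ is convex and is given by an evaluation oracle. It suffices to examine the vertices of the convex hull of the matrices $A^\pi$. Onn and Schulman (2001) refined the normal fan of this polytope by that of a zonotope. For fixed $p,d$ they thereby solved the problem with $O(n^m)$ operations, where

$$m\ :=\ d(p-1)-1 .$$

We assume throughout that $m\geq1$.

Their argument needs the items to be placed independently, whereas in scheduling, layout and clustering certain pairs must be kept apart, kept together, or placed in order. So let $G$ be a graph on the items, and let each edge $ij$ come with an arbitrary set of permitted pairs $(\pi(i),\pi(j))$. The *constrained partition problem* is to maximize $c(A^\pi)$ over the partitions that every edge permits. The *constrained partition polytope* is the convex hull of their matrices. For which graphs does this polytope stay small, and when does the exponent $m$ persist?

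The zonotope method, even in the general form given to it by Onn and Rothblum (2004), requires the underlying $0/1$ polytope to have polynomially many edge directions. This fails already when $G$ is a path. If $p=4$ and neighbors must lie both in parts $\{1,2\}$ or both in parts $\{3,4\}$, the $0/1$ polytope is the join of two $n$-cubes and has at least $4^n$ edge directions.

The closest earlier results come from parametric optimization, where a polytope in $\mathbb R^D$ corresponds to $D-1$ parameters. For $D=2$ and bounded treewidth, Fernández-Baca and Slutzki (1994) and Eppstein (2018) proved polynomial bounds whose exponents grow with the width. For paths in general acyclic networks the answer in the plane is $n^{\Theta(\log n)}$ (Gusfield (1980), Carstensen (1983)). The planar upper bounds rest on the fact that vertex numbers are subadditive under Minkowski sums; see also Hrubeš and Yehudayoff (2020).

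Subadditivity fails for $D\geq3$. Nor is the size of a polytope polynomially bounded by the sizes of its planar projections (Chazelle, Edelsbrunner and Guibas (1989)). The bounds for paths in higher dimension due to Gajjar and Radhakrishnan (2019) and Barth, Funke and Proissl (2022) are quasi-polynomial. The polynomial bounds of Pachter and Sturmfels (2004) concern small integer vectors. Eppstein (2018) left open whether his polynomial bounds extend to more than one parameter. He also asked whether expressions mixing Minkowski sums and convex hulls produce polytopes of polynomial size.

We determine the exponent for networks of bounded width in every dimension. A *trellis* of length $n$ and width $W$ has layers $0,\ldots,n$, each with nodes $1,\ldots,W$. Its $i$th *step* is a set of arcs from layer $i-1$ to layer $i$, without parallel arcs, and each arc carries a vector in $\mathbb R^D$. The *source* and *sink* are the nodes numbered $1$ in the first and last layers, and we assume that some path joins them. The *trellis polytope* is the convex hull of the vector sums of all such paths.

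**Theorem 1.1** *Fix $D\geq2$, $W$ and $\varepsilon>0$. For every trellis of length $n$ and width $W$, the space $\mathbb R^D$ can be dissected into $O(n^{D-1+\varepsilon})$ simplicial cones, each lying in the closed normal cone of a vertex of the trellis polytope. The cones and the corresponding vertices can be computed in strongly polynomial time with $O(n^{D-1+\varepsilon})$ arithmetic operations. The polytope has $O(n^{D-1+\varepsilon})$ faces.*

Zonotopes are trellis polytopes of width two, so the exponent $D-1$ is optimal. Example 3.3 shows that the factor $n^\varepsilon$ cannot be removed altogether. Section 4 treats graphs of unbounded pathwidth, and Section 5 draws the following conclusions for fixed $p,d$.

**Corollary 5.1:** On graphs of bounded pathwidth, constrained partition polytopes have $O(n^{m+\varepsilon})$ faces, and $O(n^{m+\varepsilon})$ operations and queries solve the problem.

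**Corollary 5.2:** On graphs of fixed treewidth $w$, the problem is solvable in strongly polynomial time. The exponent of the maximum number of vertices lies between $m(w-3)\log_2p$ and $m(w+4)\log_2p$.

**Corollary 5.3:** On a proper minor-closed class, the maximum number of vertices is at most $n^{m+o(1)}$ if the class omits a forest. It is polynomial but $\Omega(n^{m\log_23})$ if the class contains all forests and omits a planar graph. Otherwise it is $2^{\Theta(\sqrt n)}$.

**Corollary 5.4:** In fixed dimension $D\ge 2$, an expression combining $n$ points by Minkowski sums and convex hulls of unions has $O(n^{5(D-1)})$ vertices.

The proof of Theorem 1.1 has a geometric part and a combinatorial part. The geometric part concerns computations that take maxima in a bounded number of adaptive rounds. It shows that if no intermediate result is read too often, the computation divides the space of linear functionals little more finely than an arrangement of comparably many hyperplanes. The combinatorial part finds optimal paths by such a computation of nearly linear size. It rests on an alternative: either the optimal paths across an interval follow maximum matchings at all but a bounded number of steps, or they all miss some node. In the second case the width can be reduced.

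The hidden constants grow very quickly with $W$ and $1/\varepsilon$, and we make no claim of practical efficiency. We do not know whether $n^\varepsilon$ can be replaced by a power of $\log n$, what the exact exponent is for forests, or whether Corollary 5.4 holds with exponent $D-1$.

## 2 Contests and Dissections

Fix $D\geq2$ and put $m=D-1$. This agrees with the earlier notation: the last column of $A^\pi$ is determined by the others, so we omit it and take $D=d(p-1)$.

We view linear functionals $\theta$ as points on the boundary of the cross-polytope, which consists of $2^D$ simplices of dimension $m$. On the affine hull of each of them, a vector $v\in\mathbb R^D$ becomes the affine function $\langle\theta,v\rangle$ of $m$ variables. All simplices below are $m$-dimensional. A *dissection* of a set is a finite family of simplices, or of simplicial cones, with disjoint interiors whose union is that set. A finite set of affine functions is *split* on a simplex if none of its members is maximal throughout the simplex.

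The first lemma is a form of the known bound on the complexity of Minkowski sums; compare Weibel (2012). We include a proof, which adapts an argument of Seidel (1995).

**Lemma 2.1** *Let $F_1,\ldots,F_k$ be nonempty sets of affine functions on $\mathbb R^m$ with $\sum|F_i|=s\ge1$. Every simplex $\Delta$ has a dissection into $O(s^m)$ simplices on which no $F_i$ is split.*

*Proof.* Add a set $\{0,h\}$ for each facet equation $h=0$ of $\Delta$, increasing $s$ by a constant. The domains of linearity of $\sum_i\max F_i$ form a polyhedral complex in which $\Delta$ is a union of cells. We take the barycentric subdivision of these cells, so it suffices to count the complete flags of the complex.

The complex is dual to a regular subdivision of the Minkowski sum of the gradient sets, with heights given by the constant terms. A small perturbation of the heights refines a regular subdivision (see De Loera, Rambau and Santos (2010)). Each complete flag of the coarser subdivision contains, cell by cell, a complete flag of the finer one, which determines it. We may therefore assume that the constant terms are generic.

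Let $v$ be a vertex of the complex and let $T_i\subseteq F_i$ consist of the functions maximal at $v$. Ignore the indices with $|T_i|=1$. By genericity, the differences between the gradient of one member of each $T_i$ and the gradients of its other members together form a basis of $\mathbb R^m$. Thus $v$ lies in $O(1)$ flags, and $\sum|T_i|\leq2m$.

Fix a generic vector $u$ and write $u=\sum_i\sum_{f\in T_i}\lambda_f\nabla f$, where the coefficients in each $T_i$ sum to zero. None of them vanishes. Let $S^+$ and $S^-$ contain the functions with positive and negative coefficients. For all $\theta$,

$$\langle u,\theta-v\rangle\ =\ \sum_i\sum_{f\in T_i}\lambda_f\,\bigl(f(\theta)-\max F_i(\theta)\bigr).$$

Hence $v$ is the unique minimizer of $u$ on the set where every member of $S^+$ is maximal in its own $F_i$. Likewise it is the unique maximizer on the corresponding set for $S^-$. So each of $S^+,S^-$ determines $v$. One of them has at most $m$ members, which leaves $O(s^m)$ possibilities. □

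A *label* is a pair $(v,z)\in\mathbb R^D\times\mathbb Z$. Labels are added coordinatewise, and $\theta$ compares them by the lexicographic order of $(\langle\theta,v\rangle,z)$. The *winner* of a list of labels is its greatest member, with remaining ties decided by fixed priorities. Only finitely many labels occur in any argument, and we call $\theta$ *generic* if it distinguishes all their distinct vector parts. The *excess* of a nonempty list is its length minus one. An empty list has excess zero.

**Lemma 2.2** *Fix $q$ and $\varepsilon>0$. There is a constant $r>2$ with the following property. Given a simplex $\Delta$ and $q$ collections of lists, each list of length at least two, one can compute in linear time a dissection of $\Delta$ into at most $(r/2)^{m+\varepsilon}$ simplices and, for each such simplex $\Delta'$, a sublist of every list, such that:*

1. *each sublist contains the winner of its list at every generic $\theta\in\Delta'$;*
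2. *in each collection, passing to the sublists divides the total excess by at least $r$.*

*Proof.* Let $\rho$ be a large constant power of two. Cut every list into *groups* of length $\rho$, the last possibly shorter. Halve each group repeatedly, as evenly as possible, down to singletons. The resulting parts of length at least two, including the groups themselves, are *blocks*. A block has *scale* $k\in\{2,4,\ldots,\rho\}$ if its length lies in $(k/2,k]$. Blocks of the same scale are disjoint. A collection of total excess $x$ has total length at most $2x$, and so has at most $4x/k$ blocks of scale $k$.

Fix a collection and a scale. Each simplex defines a *range*, namely the set of these blocks that are split on it. The range depends only on the signs, at the vertices of the simplex, of the differences of functions within blocks. On any $y$ blocks there are therefore at most $(y\rho^2)^{O(m^2)}$ ranges, so the VC-dimension is $O(\log\rho)$.

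By Haussler and Welzl (1987), a finite range space of VC-dimension $\delta$ has, for $0<\eta\le1/2$, an *$\eta$-net* of size $O((\delta/\eta)\log(\delta/\eta))$. This is a subset meeting every range that contains more than an $\eta$ fraction of the elements. With $\eta=k/(2\rho)$ we obtain a net of $O((\rho/k)\log^2\rho)$ blocks. The nets of all scales and collections have total length $O(q\rho\log^3\rho)$.

Apply Lemma 2.1 to the blocks in these nets. It gives $O((q\rho\log^3\rho)^m)$ simplices. On each such simplex $\Delta'$ no block of a net is split. Hence a collection of excess $x$ has at most $2x/\rho$ split blocks of each scale.

To form the sublists for $\Delta'$, start from each group and keep halving as long as the current part is split. An unsplit part has the same winner at all generic points of $\Delta'$, and we retain only that member. A group contributes at most one more member than its number of split blocks. A list of length $l$ has $1+\lfloor(l-1)/\rho\rfloor$ groups. The new excess is thus at most $x(1+2\log_2\rho)/\rho$. Put $r=\rho/(1+2\log_2\rho)$. For large $\rho$ the number of simplices is at most $(r/2)^{m+\varepsilon}$.

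For the algorithm, allow ranges defined by arbitrary $(m+1)$-tuples of points, which changes none of the estimates. The ranges on any subset of blocks can then be listed in polynomial time from a hyperplane arrangement. For such range spaces and constant $\eta$, an $(\eta/2)$-approximation of constant size can be computed deterministically in linear time (Chazelle and Matoušek (1996)). A smallest $(\eta/2)$-net of the approximation, found by exhaustive search, is an $\eta$-net of the required size. The dissection then takes constant time, and the sublists take linear time. □

We now describe the computations to which the lemma will be applied.

**Scheme.** A *scheme* consists of $q$ *rounds*. Each round consists of *contests*, and each contest has one or more *entries*. An entry is a deterministic procedure that does not see $\theta$. It may read, adaptively, the outcomes of contests in earlier rounds. It then either abstains or submits a label together with $O(1)$ further numbers. The *outcome* of a contest at $\theta$ is the winning submission, or *void* if all entries abstain.

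**Budget.** A scheme has *budget* $N$ if there are numbers $1\leq N_1\leq\cdots\leq N_q=N$ with two properties. First, round $\ell$ has at most $N_\ell$ entries. Second, at each generic $\theta$ and for all $k<\ell$, each contest of round $k$ is read by at most $N_\ell/N_k$ entries of round $\ell$.

The signings of Onn and Schulman are the outcomes of a single round of contests with two entries each. The next proposition extends their bound to adaptive computations. Running an algorithm on an unspecified parameter is the idea of Megiddo (1983). We combine it with a weighting of unfinished comparisons in the spirit of Cole (1987), and with a hierarchy of dissections as in Chazelle (1993).

**Proposition 2.3** *Fix $D,q$ and $\varepsilon>0$. Suppose that a scheme has $q$ rounds and budget $N$, and that every entry uses at most $\tau$ operations. Then the boundary of the cross-polytope has a dissection into $O(N^{m+\varepsilon})$ simplices, on each of which all outcomes are constant at generic points. The dissection, with the outcome of a designated contest on each simplex, can be computed with $O(\tau N^{m+\varepsilon})$ operations.*

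*Proof.* We grow a tree of simplices from each facet of the cross-polytope. At a simplex $\Delta$ of the tree, each entry is *done* or *waiting*, and each contest holds a list of submissions. A contest is *settled* if none of its entries waits and its list has at most one member. We maintain two invariants for every generic $\theta\in\Delta$:

- Each done entry has behaved as it does in the true run at $\theta$.
- In each contest, the winner at $\theta$ among the submissions of done entries, if there are any, is on the list.

A settled contest therefore has a known outcome, valid at all generic points of $\Delta$.

A *sweep* passes through the rounds in order and reruns every waiting entry. An entry that tries to read an unsettled contest stops and continues to wait. Any other entry becomes done, and its submission, if any, joins the list. At a root we start with all entries waiting and perform a sweep. If some list at $\Delta$ has two or more members, we apply Lemma 2.2 to all such lists, with one collection for each round. The resulting simplices are the children of $\Delta$. In each child we pass to the sublists and perform a sweep. These operations preserve the invariants.

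After the sweep at $\Delta$, let $N_\ell x_\ell$ be the total excess of round $\ell$, and let $N_\ell u_\ell$ be its number of waiting entries. Round $k$ has at most $N_k(x_k+u_k)$ unsettled contests. Fix one generic $\theta\in\Delta$. Each waiting entry stopped at an unsettled contest which it also reads in the true run at $\theta$, since all its preceding reads were correct. The budget condition gives

$$u_\ell\ \leq\ \sum_{k<\ell}(x_k+u_k),\qquad\text{and hence}\qquad u_\ell\ \leq\ 2^q\sum_{k<\ell}x_k .$$

In a child of $\Delta$ the corresponding quantities satisfy $x'_\ell\leq x_\ell/r+u_\ell$. Put $\gamma=1+2^qr$ and $\Phi=\sum_\ell\gamma^{q-\ell}x_\ell$. Since $2^q\sum_{\ell>k}\gamma^{q-\ell}\leq\gamma^{q-k}/r$, we obtain

$$\Phi'\ \leq\ (2/r)\,\Phi .$$

At a root $\Phi\leq q\gamma^q$. Once $\Phi<1/N$, every excess is zero, so no entry waits and all contests are settled. The depth is therefore at most $\log_{r/2}N+O(1)$. Each simplex has at most $(r/2)^{m+\varepsilon}$ children, so there are $O(N^{m+\varepsilon})$ leaves.

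Traverse the trees depth first, undoing changes on return and touching only waiting entries and lists of positive excess. Producing the children of a simplex at depth $j$ costs $O(\tau N\Phi)=O(\tau N(2/r)^j)$ operations. There are $O((r/2)^{(m+\varepsilon)j})$ simplices at that depth. As $m+\varepsilon>1$, the sum over $j$ is $O(\tau N^{m+\varepsilon})$. □

The vertices of a child are obtained from those of its parent and from $O(1)$ labels by $O(1)$ arithmetic operations. For rational data, bit sizes thus grow by a bounded factor at each of $O(\log N)$ levels, and remain polynomial.

## 3 Extremal Paths and Switches

In this section the arcs of a trellis carry labels. The trellis is *strict* if distinct paths with the same ends have labels with distinct integer parts. We make the given trellis strict by numbering its arcs and giving the $e$th arc the integer part $2^e$.

Fix $\theta$ and a strict trellis of width $k$. A *geodesic* is a path whose label is greatest among all paths with its ends. Geodesics are unique, and their subpaths are geodesics. Two geodesics with two common nodes therefore coincide between those nodes.

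In every step that has a perfect matching, choose one of greatest total label. An arc outside the chosen matchings is a *switch*. In particular, all arcs of a step without a perfect matching are switches. Put

$$s\ :=\ k^4\,k!\,.$$

**Lemma 3.1** *Let $\Gamma$ be the set of geodesics from layer $i$ to a later layer $j$. If every node of the layers $i,\ldots,j$ lies on a member of $\Gamma$, then each member of $\Gamma$ has at most $s$ switches.*

*Proof.* Call a step *branching* if two members of $\Gamma$ use distinct arcs of it that share an end. Two geodesics meet in a single subpath, if at all, so each pair causes at most two branching steps. Since $|\Gamma|\leq k^2$, there are fewer than $k^4$ branching steps. They divide the other steps into at most $k^4$ runs.

In a nonbranching step the arcs used by $\Gamma$ are disjoint and cover both layers, so they form a perfect matching. Call the step *deviant* if this is not the chosen matching. Within a run, the used arcs form disjoint paths $Q_1,\ldots,Q_k$. Each is a subpath of a member of $\Gamma$, and hence a geodesic. Renumber the nodes of the run by the paths containing them. The chosen matching of each deviant step then becomes a permutation other than the identity.

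Suppose that the run has $k!$ deviant steps. Two of the $k!+1$ prefix products of their permutations coincide. Thus some nonempty sequence of successive deviant steps has the identity as its product. Use the chosen matchings in these steps, and the arcs of the $Q_l$ in all other steps of the run. This produces disjoint paths $Q'_1,\ldots,Q'_k$, where $Q_l'$ has the same ends as $Q_l$, and $Q_l'\neq Q_l$ for some $l$. Their total label is at least that of the $Q_l$, by the choice of the matchings. It is also strictly smaller, because the $Q_l$ are the unique geodesics. This is a contradiction.

Each run therefore has at most $k!-1$ deviant steps. Members of $\Gamma$ switch only in branching or deviant steps, and there are fewer than $s$ of these. □

**Proposition 3.2** *Fix $W$ and $\delta>0$. For every strict trellis of width $W$ and length $n$ there is a scheme that returns the label of the source–sink geodesic. It has $O(1)$ rounds and budget $O(n^{1+\delta})$, and each entry uses $O(n^\delta)$ operations.*

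*Proof.* By padding, assume that $n\ge2$ is a power of two. An *interval* will mean a dyadic interval of steps. Let $h$ be a constant, chosen at the end, and put $b=2^{\lceil(\log_2n)/h\rceil}$.

The scheme has phases $k=W,W-1,\ldots,1$. Phase $k$ receives a strict trellis $T_k$ of width $k$ and length $n$ whose source–sink geodesic has the desired label. This trellis may depend on $\theta$. Each of its possible arcs is the outcome of a contest, which is void if the arc is absent. The input $T_W$ is supplied by contests with one entry each. A phase has four parts.

*Part 1: matchings.* For each step, a contest with $k!$ entries chooses a perfect matching of greatest label.

*Part 2: paths with few switches.* Let $I$ be an interval, let $u,v$ be nodes of its first and last layers, and let $0\leq j\leq2s$. The contest $B_I^j(u,v)$ returns the best path from $u$ to $v$ with exactly $j$ switches, recorded by its label and its list of switches.

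The *height* of $I$ is the least $t\geq0$ with $|I|\leq b^t$. It is at most $h$. We use one round for each pair $(j,t)$, in lexicographic order. At height zero a single entry reads the arc and the matching.

An interval of height $t\geq1$ consists of at most $b$ *pieces* of length $b^{t-1}$. An entry of $B^j_I(u,v)$ prescribes how the $j$ switches are distributed among the pieces. It also prescribes the exit node of each piece that receives a switch. Starting from $u$, it reads the appropriate outcomes for the pieces from left to right. In a piece without switches at most one exit is possible, and it is found from the contests $B^0$. The entry submits the concatenated path if this exists and ends at $v$. Each contest has $O(b^j)$ entries, and each entry uses $O(b)$ operations.

An entry of $B_I^j$ reads a contest $B_J^j$ with the same superscript only if $J$ is a piece receiving all $j$ switches. For given $I,J$ there are $O(1)$ such entries, also when $j=0$. Each $J$ is a piece of $O(\log n)$ intervals. Consequently:

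$(*)$ *Each contest $B^j$ is read by $O(\log n)$ entries of contests with the same superscript $j$.*

If $k=1$ there are no switches, and $B^0$ for the whole trellis is the answer. Otherwise we continue.

*Part 3: calm and critical intervals.* In one round let $B_I(u,v)$ select the best of the paths $B^j_I(u,v)$, $0\le j\leq2s$. Call $I$

- *rough* if some $B_I(u,v)$ has more than $s$ switches;
- *calm* if no interval contained in $I$, including $I$ itself, is rough;
- *critical* if it is not calm but both its halves are calm.

Single steps are calm. The critical intervals are rough and pairwise disjoint, and every interval that is not calm contains one. One further round decides calmness: the contest for $I$ has an entry for each subinterval, which abstains unless that subinterval is rough.

If $I$ is calm or critical, then $B_I(u,v)$ is the geodesic from $u$ to $v$ whenever such a path exists. This is clear for single steps. For longer $I$, a geodesic restricts to geodesics across the two calm halves. By induction each has at most $s$ switches, so the whole geodesic has at most $2s$, as required.

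Now let $I$ be critical. Some geodesic across $I$ has more than $s$ switches. By Lemma 3.1, some node in the layers of $I$ is missed by all geodesics across $I$, and hence by the source–sink geodesic. Let $z(I)$ be the lowest-numbered such node in the earliest layer that has one.

The node $z(I)$ can be found with $O(\log n)$ operations, reading only contests of subintervals of $I$. Indeed, the number of occupied nodes is unchanged by a step in which no geodesic switches. So we need only examine the first layer of $I$ and the $O(1)$ layers that follow switches. To locate a geodesic in such a layer, start from its last preceding switch, or from its first node, and follow $B^0$ through $O(\log n)$ intervals.

*Part 4: reducing the width.* Let $I_1,\ldots,I_g$ be the critical intervals from left to right. Let $\lambda_i$ be the layer of $z(I_i)$, and let $Z_i$ be that layer with $z(I_i)$ removed. Put $\lambda_0=0$ and $\lambda_{g+1}=n$, and obtain $Z_0,Z_{g+1}$ by removing node $k$ from these layers. Then $\lambda_0\leq\cdots\leq\lambda_{g+1}$. Number the nodes of each $Z_i$ by $1,\ldots,k-1$ in their original order.

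The trellis $T_{k-1}$ has an initial step, followed by one step for each of the $n-1$ intervals of length at least two, in the order of their midpoints. The initial step leads from $Z_0$ to $Z_1$, and the step of $I_i$ leads from $Z_i$ to $Z_{i+1}$. Their arcs are the geodesics of $T_k$ between these sets, with their labels; when $\lambda_i=\lambda_{i+1}$ these are paths of length zero. The step of a noncritical interval is the identity matching with zero labels.

Every path of $T_{k-1}$ expands to a path of $T_k$ with the same label, and distinct paths with the same ends have distinct expansions. The source–sink geodesic of $T_k$ passes through every $Z_i$, so it is such an expansion. Thus $T_{k-1}$ is strict and has the same optimal label.

We must compute its arcs by contests. An entry for the step of $I$ first reads the calmness of $I$ and of its halves. If $I$ is not critical, it needs no other information about $T_k$. If $I=I_i$, it finds $I_{i+1}$ as follows. It scans, from left to right, the maximal intervals lying to the right of $I_i$, until one is not calm. It then descends from that interval, taking the left half if this is not calm, otherwise the right half if this is not calm, and otherwise stopping. If the scan finds nothing, then $i=g$. The initial step does the same, starting from the whole trellis. In $O(\log n)$ operations the entry has found $Z_i$ and $Z_{i+1}$.

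The steps between layers $\lambda_i$ and $\lambda_{i+1}$ can be partitioned into $O(\log n)$ calm intervals. Take the first and last steps singly, and cover the rest by maximal intervals. The latter have all their layers strictly between $\lambda_i$ and $\lambda_{i+1}$, so they contain no critical interval.

The required labels are therefore entries of a max-plus product of $O(\log n)$ known matrices $B_J$. Divide the factors into $O(\sqrt{\log n})$ groups of $O(\sqrt{\log n})$ consecutive matrices. One round multiplies within groups, and a second multiplies the results. Both do so by having an entry for every choice of intermediate nodes. Each step of $T_{k-1}$ thus needs $k^{O(\sqrt{\log n})}=n^{o(1)}$ entries, each of which repeats the search above.

Apart from the first test, every contest of Parts 2 and 3 read for the step of $I_i$ belongs to an interval that begins between the first step of $I_i$ and the last step of $I_{i+1}$. For $i=0$ and $i=g$ we use the ends of the trellis in place of the missing intervals. A step lies in at most two of these ranges. Hence each contest is read by $n^{o(1)}$ entries of Part 4.

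*The budget.* Group the rounds into *stages*. The $h+1$ rounds of Part 2 with a given phase and a given $j$ form one stage, and every other round is a stage by itself. The number $S$ of stages depends only on $W$. The number of rounds is at most $(h+1)S$.

Put $s_0=W^4W!$. By the counts above there is $\beta=b^{2s_0}n^{o(1)}$ such that each round has at most $n\beta$ entries and each contest is read by at most $\beta$ entries. By $(*)$ there is $\mu=O(\log n)$ such that each contest is read by at most $\mu$ entries of its own stage. If round $\ell$ belongs to stage $\sigma$, set

$$N_\ell\ :=\ n\,\beta^{\sigma}\mu^\ell .$$

These numbers satisfy both budget conditions, and the last is at most $n^{1+2s_0S/h+o(1)}$. Any constant $h>2s_0S/\delta$ gives the proposition. □

*Proof of Theorem 1.1.* Apply Proposition 2.3 to the scheme of Proposition 3.2, with both error exponents sufficiently small, and take the cones over the resulting simplices. This gives the stated numbers of cones and operations. The integer parts of labels have $O(n)$ bits, so the remark following Proposition 2.3 gives strong polynomiality.

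The vector returned for a cone maximizes every generic functional in it, and by continuity every functional in it. As the cone has full dimension, this vector is a vertex. The closed normal cone $C$ of any vertex is therefore the union of the simplicial cones assigned to that vertex.

The closed normal cone of any nonempty face is a face of some such $C$. It is covered by faces of the simplicial cones in $C$ that it contains. One of these has the same dimension as the normal cone, and determines it. So the polytope has at most $2^D$ nonempty faces for each simplicial cone. □

The trees in Proposition 2.3 have bounded degree and logarithmic depth. After storing them, one can find a vertex maximizing any given linear functional with $O(\log n)$ operations.

**Example 3.3** Wiernik and Sharir (1988) constructed $n$ segments in the plane whose lower envelope has $\Omega(n\alpha(n))$ vertices, where $\alpha$ is the inverse Ackermann function. Extend each segment by two sufficiently steep rays to the graph of a convex function $g_i(t)$. The function

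$$g\ :=\ \max_j\sum_{i\neq j}g_i\ =\ \sum_ig_i-\min_jg_j$$

has $\Omega(n\alpha(n))$ pieces, since $\sum_i g_i$ has at most $2n$ breakpoints. It is the optimal value of a trellis of width seven: a node in layer $i$ records whether an index has been skipped, and which piece of $g_i$, if any, was chosen. Concatenate $m$ copies, representing a piece $\xi t+\zeta$ in the $j$th copy by the vector $\xi e_j+\zeta e_D$. The support function at $(t_1,\ldots,t_m,1)$ is $\sum_jg(t_j)$. The polytope thus has $\Omega((n\alpha(n))^m)$ vertices, and Theorem 1.1 is false with $\varepsilon=0$.

## 4 Extremal Partitions and Separators

We turn to graphs of unbounded pathwidth. It is convenient to allow more general data.

**Model.** A *$k$-state model* on a graph gives each vertex at most $k$ states, each state a vector in $\mathbb R^D$, and each edge a set of permitted pairs of states. Its polytope is the convex hull of the vector sums of all permitted assignments. Constrained partition polytopes come from $p$-state models.

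Let $\mathcal G$ be a class of graphs closed under deletion of vertices. Suppose that from each member with at most $n$ vertices one can remove at most $\sigma(n)$ vertices so that every remaining component has at most $n/2$ vertices. The next proof reduces a sum of many polytopes to sums of $m$ of them, a principle due to Weibel (2012). Applying it at every level of a recursion keeps the number of summands from growing.

**Proposition 4.1** *The polytope of a $k$-state model on an $n$-vertex graph in $\mathcal G$ has at most*

$$2^D\prod_{j=0}^{\lfloor\log_2n\rfloor}\left(8\,k^{\sigma(\lfloor n/2^j\rfloor)}\right)^m$$

*vertices.*

*Proof.* Fix a facet $\Delta$ of the cross-polytope, and regard support functions of models as convex piecewise affine functions on its affine hull. For such a function $f$, let $R(f)$ count its full-dimensional regions of linearity in $\Delta$. Let $U(n)$ be the maximum of $R(f_1+\cdots+f_m)$ over the support functions of $m$ feasible models, each on a graph in $\mathcal G$ with at most $n$ vertices. Then $U(0)=1$, and it suffices to prove

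$$U(n)\ \leq\ \left(8\,k^{\sigma(n)}\right)^m\,U(\lfloor n/2\rfloor).$$

Remove a separator from each of the $m$ graphs. The components of each can be collected into three possibly empty groups of at most $n/2$ vertices, by merging the two smallest groups while there are four or more. There are at most $k^{m\sigma(n)}$ assignments of states to the separators. Each feasible one restricts the states of neighboring vertices and leaves $3m$ independent models with at most $n/2$ vertices. Since $R(\max_j F_j)\leq\sum_jR(F_j)$ for convex piecewise affine $F_j$, it remains to show that the support functions of these models satisfy

$$R(g_1+\cdots+g_{3m})\ \leq\ \binom{3m}{m}U(\lfloor n/2\rfloor)\ \leq\ 8^m\,U(\lfloor n/2\rfloor).$$

Translate the arguments of the $g_i$ by small independent generic vectors. The results are again support functions of models on the same graphs, and no region of the sum is lost. For $S\subseteq\{1,\ldots,3m\}$ consider the subdivision of $\Delta$ by $\sum_{i\in S}g_i$. By genericity, each of its vertices lies in the interior of a domain of linearity of $g_j$, for every $j\notin S$. Choose a linear height function that is nonconstant on every edge of all these subdivisions.

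A region of the full sum has the form $\Delta\cap R_1\cap\cdots\cap R_{3m}$, with $R_i$ a domain of linearity of $g_i$. Let $v$ be its lowest point. By linear programming duality, at most $m$ of the defining inequalities certify that $v$ is lowest. So $v$ is also the lowest point of $\Delta\cap\bigcap_{i\in S}R_i$ for some $S$ of size $m$. The set $S$ and this larger region determine $v$, and $v$ determines $R_j$ for every $j\notin S$. This proves the inequality. □

For lower bounds we use *scalar programs*. Such a program has a graph $H$ whose vertices are variables, each ranging over a nonempty subset of $\{0,\ldots,p-1\}$. Its objective is a sum of unary terms, affine in a parameter $t$, and binary terms on the edges, independent of $t$. Its *size* is the number of vertices and edges. Its *value* $g(t)$ is the maximum of the objective.

**Lemma 4.2** *Fix $p,d$. A scalar program of size $n$ whose value has $R$ pieces yields a constrained partition polytope with $O(n)$ items and at least $R^m$ vertices. Its graph arises from $m$ disjoint copies of $H$ by replacing edges with parallel paths of length two and adding pendant vertices. If all variables are Boolean, one path for each edge suffices.*

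*Proof.* Up to an additive constant, each binary term is a sum of nonnegative rewards $J$, each paid for one pair of values. For Boolean variables one reward suffices, after adjusting the unary terms. Replace each reward by a new Boolean variable $y$ with unary term $Jy$. Join $y$ to the two variables, and permit $y=1$ only when they take the rewarded values.

Take $m$ copies. In the $j$th, give a state with unary term $\xi t+\zeta$ the vector $\xi e_j+\zeta e_D$. At $(t_1,\ldots,t_m,1)$ this model has support function $\sum_jg(t_j)$ plus a constant. Its polytope therefore has at least $R^m$ vertices.

Finally, regard the state vectors as $d\times(p-1)$ matrices. Make each variable an item with vector zero, the value $x$ corresponding to part $x+1$. For each allowed value $x$ and each $j<p$, attach a pendant item whose vector is the $j$th column of the matrix of $x$. Its edge forces it into part $j$ when the variable equals $x$, forces it into part $p$ for the other allowed values, and excludes the remaining values. The first $p-1$ columns of $A^\pi$ are then the vector sum of the model. □

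The first construction below extracts one more digit of the parameter at each level of a recursion. This idea goes back to the constructions of Carstensen (1983) and Mulmuley and Shah (2001) for shortest paths.

**Proposition 4.3** *For fixed $p\geq2$ there are scalar programs of size $O(n)$ whose values have*

1. *$\Omega(n^{\log_23})$ pieces, with Boolean variables on a tree;*
2. *$\Omega(n^{(w-3)\log_2p})$ pieces, on a graph of treewidth at most $w$, for each fixed $w\geq4$;*
3. *$2^{\Omega(\sqrt n)}$ pieces, on a planar graph.*

*Proof.* We first use variables in $\{0,\ldots,K-1\}$, where $K\geq2$. Put $M=2K-1$ and $\Lambda=2K-2$. We build a tree with $2^\ell$ variables, one of them its *port*, and write $g_\ell(x,t)$ for the value when the port equals $x$. Start with $g_0(x,t)=xt$. At each level join the ports of two scaled copies, keeping the first port, so that

$$g_{\ell+1}(x,t)\ =\ M g_\ell(x,t)+\max_{0\le a<K}\bigl[\Lambda M g_\ell(a,t)-\Lambda a^2-2xa\bigr].$$

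A *branch* at level $\ell$ is a closed interval on which $g_\ell(x,t)=G(t)+xF(t)$ for all $x$, where $F$ is an affine bijection from the interval onto $[0,1]$. At level zero, $[0,1]$ is a branch. On a branch put $y=MF(t)$. Then

$$g_{\ell+1}(x,t)\ =\ (1+\Lambda)MG(t)+\max_{0\le a<K}\bigl[x(y-2a)+\Lambda(ay-a^2)\bigr].$$

Raising $a$ to $a+1$ changes the bracket by $\Lambda(y-2a-1)-2x$. This is nonpositive for $y\leq2a+1$ and nonnegative for $y\geq2a+2$. So when $2a\leq y\leq2a+1$, the value $a$ is optimal for every $x$. This gives $K$ branches at level $\ell+1$, with affine functions $y-2a$.

If $K=2$ there is a third branch, $1\leq y\leq2$. There the maximum equals $2(y-1)$ for $x=0$ and $y$ for $x=1$, and the difference is $2-y$.

Level $\ell$ thus has $K^\ell$ branches with disjoint interiors, and $3^\ell$ if $K=2$. They give distinct affine pieces of $g_\ell(1,t)-g_\ell(0,t)$. One of these two functions has at least half as many pieces, and we fix the port accordingly. Taking $K=2$ proves the first claim.

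For the second claim let $\nu=w-3$ and $K=p^\nu$. Replace each variable by its $\nu$ digits in base $p$. A unary term is a polynomial of degree at most two whose quadratic part does not involve $t$. It becomes a sum of unary and binary terms on the digits of that variable.

A binary term is a positive multiple of $-2xa$. Up to quadratic polynomials in $x$ alone and in $a$ alone, $-2xa$ equals $-L^2$, where $L=2K-1-a-x$ lies in $\{1,\ldots,2K-1\}$. Moreover,

$$-L^2\ =\ \max\Bigl\{-\sum_{j=1}^{2K}(2j-1)\kappa_j\ :\ \kappa_j\in\{0,1\},\ \sum_j\kappa_j=L\Bigr\}.$$

Express the condition on the sum by numbers $z_0,\ldots,z_{2K}$ with $\nu+1$ digits each, where

$$z_0=x,\qquad z_j=z_{j-1}+\kappa_j,\qquad z_{2K}=2K-1-a .$$

The digits of $z_0$ are those of $x$ with a leading $0$. The digits of $z_{2K}$ are the complements of those of $a$ with a leading $1$. Each addition is a sequence of digit equations $z_{j-1,i}+\gamma_{j,i}=z_{j,i}+p\gamma_{j,i+1}$, $0\le i\le\nu$, with Boolean carries, $\gamma_{j,0}=\kappa_j$ and $\gamma_{j,\nu+1}=0$. Enforce each equation by subtracting a large multiple of its squared error. This uses only unary and binary terms.

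Processing the equations in order gives a path decomposition leading from the digits of $x$ to the digits of $a$. Each bag holds at most $\nu+2$ digits and two carries. The whole program therefore has treewidth at most $\nu+3=w$. It has size $O(2^\ell)$ and at least $K^\ell/2$ pieces, which proves the second claim.

For the third claim let $x=\sum_{i<\nu}2^ix_i$ with Boolean $x_i$. The maximum of $2tx-x^2$ has $2^\nu$ pieces on $[-1,2^\nu]$. To make the program planar, draw $\nu$ lines in general position, and place a copy of $x_i$ on every edge of the arrangement along the $i$th line. At a crossing let $u,u'$ be the adjacent copies on one line and $v,v'$ those on the other. Using the standard crossover by three exclusive-or gates, add Boolean variables $z,y_1,y_2,y_3$ and subtract a large multiple of

$$(u+v+z-2y_1)^2+(u+v'+z-2y_2)^2+(u'+v+z-2y_3)^2 .$$

This expression can vanish exactly when $u=u'$ and $v=v'$. Place $z$ at the crossing. The triangles $zuv$, $zuv'$, $zu'v$ occupy three of its four corners, and each contains its $y_i$, so the graph is planar. Put the term involving $x_ix_j$ on the edge $uv$ at the crossing of lines $i$ and $j$, and put each unary term on one copy of its variable. With large enough penalties the value is unchanged on $[-1,2^\nu]$. The size is $O(\nu^2)$. □

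## 5 Consequences

Fix $p,d$ with $m=d(p-1)-1\geq1$. For a class $\mathcal G$ of graphs, let $e^{\mathcal G}_{p,d}(n)$ be the maximum number of vertices of a constrained partition polytope with at most $n$ items and graph in $\mathcal G$.

**Corollary 5.1** *Fix $w$ and $\varepsilon>0$. On graphs of pathwidth at most $w$, every constrained partition polytope has $O(n^{m+\varepsilon})$ faces. The constrained partition problem on these graphs is solvable in strongly polynomial time with $O(n^{m+\varepsilon})$ arithmetic operations and oracle queries. Already for $w=1$ the polytope can have $\Omega(n^m)$ vertices.*

*Proof.* A path decomposition of width $w$ can be found in linear time (Bodlaender (1996)). Number the items in order of first appearance. Let $X_i$ consist of $i$ and the earlier items that have a neighbor after $i$. This set lies in the first bag containing $i$, so $|X_i|\leq w+1$.

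Take the assignments of parts to $X_i$ as the nodes of layer $i$. Join nodes of layers $i-1$ and $i$ if they agree on common items and satisfy the constraints between $i$ and its earlier neighbors, all of which lie in $X_{i-1}$. The arc carries the matrix with $a_i$ in column $\pi(i)$ and zeros elsewhere, with column $p$ omitted. After adding a source, a sink and isolated nodes, we have a trellis of width $p^{w+1}$ whose paths are the feasible partitions. We may assume that one exists.

Theorem 1.1 bounds the number of faces and lists the vertices. Query $c$ at each listed vertex, after restoring its last column. For a best vertex, take an interior point $\theta$ of a corresponding cone, and recover a partition by one longest-path computation.

For the last claim apply Lemma 4.2 to the edgeless Boolean program $\sum_{i=1}^n(t-i)x_i$. The resulting graph is a union of disjoint stars. □

The proof applies equally to any constraint that can be checked along the decomposition with boundedly many states. An example is the requirement that every part induce a connected subgraph.

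**Corollary 5.2** *Let $\mathcal G$ be the class of graphs of treewidth at most $w$, for fixed $w\ge1$. Then*

$$e^{\mathcal G}_{p,d}(n)=\Omega\bigl(n^{m(w-3)\log_2p}\bigr)\qquad\text{and}\qquad e^{\mathcal G}_{p,d}(n)=O\bigl(n^{m(w+4)\log_2p}\bigr).$$

*The constrained partition problem on $\mathcal G$ is solvable in strongly polynomial time.*

*Proof.* Removing a suitable bag of a tree decomposition leaves components with at most half the vertices. So Proposition 4.1 applies with $\sigma=w+1$ and $k=p$, and $8p^{w+1}\leq p^{w+4}$ gives the upper bound. The lower bound is trivial for $w\leq3$, and otherwise follows from Lemma 4.2 and Proposition 4.3(2).

For the algorithm, find a separator by exhaustive search and collect the remaining components into three groups as in Proposition 4.1. For each assignment to the separator, compute recursively the vertices of the three smaller models, each with an assignment attaining it. Form all sums of three such vertices and the separator vector. From the union of these candidates discard repetitions and nonvertices by linear programming, which takes linear time in fixed dimension (Megiddo (1984)). The recursion has bounded branching and logarithmic depth, and every list has polynomial length by Proposition 4.1. Finally query $c$ at each vertex. □

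For $p=2$ the permitted pairs can express precedence. Corollary 5.2 thus gives a polynomial bound for the parametric closure problem of Eppstein (2018) on orders whose covering graphs have bounded treewidth, for any fixed number of parameters.

**Corollary 5.3** *Let $\mathcal G$ be a minor-closed class other than the class of all graphs.*

1. *If $\mathcal G$ omits some forest, then $e^{\mathcal G}_{p,d}(n)=O(n^{m+\varepsilon})$ for every $\varepsilon>0$.*
2. *If $\mathcal G$ contains all forests but omits some planar graph, then $e^{\mathcal G}_{p,d}(n)$ is bounded by a polynomial and is $\Omega(n^{m\log_23})$.*
3. *If $\mathcal G$ contains all planar graphs, then $e^{\mathcal G}_{p,d}(n)=2^{\Theta(\sqrt n)}$.*

*Proof.* A minor-closed class omitting a forest has bounded pathwidth, and one omitting a planar graph has bounded treewidth (Robertson and Seymour (1983, 1986)). Corollaries 5.1 and 5.2 give the first two upper bounds. By Alon, Seymour and Thomas (1990), an $n$-vertex graph without a $K_h$ minor has a set of at most $h^{3/2}\sqrt n$ vertices whose removal leaves components with at most $n/2$ vertices. Proposition 4.1 then gives the third upper bound. The lower bounds follow from Lemma 4.2 and parts (1) and (3) of Proposition 4.3. □

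We end with Eppstein's question on mixed expressions.

**Corollary 5.4** *Fix $D\geq2$. Let a polytope be given by a binary expression tree whose $n$ leaves are points of $\mathbb R^D$ and whose internal nodes take Minkowski sums or convex hulls of unions. Then it has $O(n^{5(D-1)})$ vertices.*

*Proof.* Define a model on the expression tree. Each node is either unused or used, and a used hull node also selects one of its two children. The root is used. A child is used exactly when its parent is a used sum node, or a used hull node that selects it. A used leaf carries its point, and all other states carry zero. Since Minkowski addition distributes over convex hulls of unions, the polytope of this three-state model is the given one. Forests admit $\sigma=1$, so Proposition 4.1 gives $O(n^{(D-1)\log_224})$ vertices, and $\log_224<5$. □
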